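# THE VARIATION OF RENEWAL SEQUENCES FOR STRONGLY APERIODIC MARKOV CHAINS: COMPUTABLE BOUNDS AND THE ASYMPTOTIC WORST CASE

Claude

*Autonomous unpublished manuscript*

We ask how much the renewal sequence attached to a small set can oscillate, as measured by $\sum|u_n-u_{n-1}|$. For a one-step small set $C$ with stationary probability $\pi(C)>0$ and strong aperiodicity constant $\beta$, the sum is at most $4/(\beta\pi(C))$. This needs no drift condition, and the minorization constant does not appear. When $C$ is an atom and $\beta<1$ is fixed, we find the worst case asymptotically: it is $1/(2\beta\pi(C))$ as $\pi(C)\to0$, and only increment laws close to Baxendale's two-point example come near it. We also find the asymptotic worst case of the sum up to a large time $N$, with or without a bound on the mean return time. The proofs use a coupling in a random environment and a reflection argument.

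**1. Introduction.** Consider a Markov chain $\{X_n:n\ge0\}$ with transition kernel $P$ on a space $(S,\mathcal B)$. Baxendale [1] derives computable rates of convergence from three conditions.

(A1) *Minorization.* For some $C\in\mathcal B$, $\tilde\beta\in(0,1]$ and probability measure $\nu$, we have $P(x,\cdot)\ge\tilde\beta\nu$ whenever $x\in C$.

(A2) *Drift.* For some measurable $V:S\to[1,\infty)$, $\lambda\in(0,1)$ and $K<\infty$, we have $PV\le\lambda V$ off $C$ and $PV\le K$ on $C$.

(A3) *Strong aperiodicity.* $\tilde\beta\nu(C)\ge\beta>0$.

His analysis, like that of Meyn and Tweedie [10], rests on the renewal sequence of the split chain,
$$u_0=1,\qquad u_n=\tilde\beta\,\mathbf P^\nu(X_{n-1}\in C)\quad(n\ge1).$$
Its generating function is $u(z)=1/(1-b(z))$, where $b(z)=\sum b_nz^n$ is the law of the time between regenerations. Condition (A3) says that $b_1\ge\beta$. We write $\mu$ for the mean of $b$.

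Both papers estimate $\zeta_C=\sup_{|z|<1}|(1-z)u(z)|$. We study the coefficients themselves. Define
$$\Delta_N=\sum_{n=1}^N|u_n-u_{n-1}|,\qquad \Delta=\Delta_\infty,$$
so that $\zeta_C\le1+\Delta$. By the theorem of Erdős, Feller and Pollard [4], $\Delta$ is finite when $\mu$ is. How large can it be, and for which chains is it largest?

THEOREM 1.1. *Assume* (A1) *and* (A3), *and let $\pi$ be an invariant probability measure with $\pi(C)>0$. Then*
$$\Delta\le\frac1\beta\min\left\{\frac1{\tilde\beta\pi(C)}-1,\ \frac4{\pi(C)}-2\right\}\tag{1}$$
*and*
$$\sum_{n=0}^\infty\ \sup_{|g|\le1}|\nu P^{n+1}g-\nu P^ng|\le\frac4{\beta\tilde\beta\,\pi(C)^2}.\tag{2}$$
*Conversely, if $0<\beta\le\tilde\beta\le1$ and $\beta<1$, there is a sequence of finite chains satisfying* (A1) *and* (A3) *with $\pi(C)\to0$ and $\liminf\beta\pi(C)\Delta\ge2/5$.*

The proof is in Section 4. Although the mean time between regenerations grows like $1/\tilde\beta$, the second bound in (1) does not involve $\tilde\beta$. If (A2) also holds, then $1/\pi(C)\le1+\log K/\log\lambda^{-1}$ ([13], Theorem 7), and so
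$$\zeta_C\le1+\Delta\le\frac4\beta\left(1+\frac{\log K}{\log\lambda^{-1}}\right).\tag{3}$$

For an atom ($\tilde\beta=1$), every increment law with $b_1\ge\beta$ can occur, and we can identify the best constant. For $m,N\le\infty$, not both infinite, let
$$W(m,N)=\sup\{\Delta_N: b_1\ge\beta,\ \mu\le m\}.$$
When $m=\infty$ the increments may be infinite with positive probability. Define
$$G(t)=\frac4{\pi^2}\sum_{j=1,3,5,\dots}\frac{1-e^{-2\pi^2j^2t}}{j^2},\qquad0\le t\le\infty.$$

THEOREM 1.2. *Fix $\beta\in(0,1)$. As $\min(m,N)\to\infty$, with at least one of $m$ and $N$ finite,*
$$W(m,N)\sim\Phi(m,N):=\sup_{0<a\le m,\ a<\infty}\ \frac a\beta\,G\!\left(\frac{\beta(1-\beta)N}{a^3}\right).$$
*In particular,*
$$W(m,\infty)\sim\frac m{2\beta},\qquad W(\infty,N)\sim\kappa\left(\frac{(1-\beta)N}{\beta^2}\right)^{1/3},$$
*where $\kappa=\max_{t>0}t^{-1/3}G(t)$.*

The lower bound comes from the laws $b(z)=\beta z+(1-\beta)z^k$. They were used in [1], Section 3.1, to show that an exponent in the quantitative form of Kendall's theorem is correct. For the variation they also give the correct constant, and under a bound on the mean they are essentially the only laws that do.

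THEOREM 1.3. *Fix $\beta\in(0,1)$, and consider a sequence of increment laws with $b_1\ge\beta$, finite means $\mu\to\infty$ and $\Delta/\mu\to1/(2\beta)$. Then $b_1\to\beta$, and there are integers $k_*\sim\mu/(1-\beta)$ such that $b_{k_*}\to1-\beta$.*

Theorems 1.2 and 1.3 are proved in Section 5. The upper bound has to cover laws with arbitrary support and no control on any moment beyond the first. We show that if $\Delta$ is comparable with $\mu$, then $u$ has an approximate period $k$. Two renewal processes can then be moved by reflection until their offset reaches $0$ or $k$. The function $G$ comes from the time taken by Brownian motion to leave an interval. Earlier work is discussed in Section 6, and Section 7 contains three examples.

**2. Formulas and notation.** The function $G$ is continuous and increasing on $[0,\infty]$, with $G(\infty)=1/2$. Splitting its series at $j=t^{-1/2}$ gives $G(t)=O(\sqrt t)$ as $t\to0$. Hence $t^{-1/3}G(t)$ attains its maximum at some $t_0\in(0,\infty)$. Numerically, $t_0\approx0.075$ and $\kappa\approx0.967$.

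For finite $N$, the substitution $t=\beta(1-\beta)N/a^3$ turns the expression in the definition of $\Phi$ into
$$((1-\beta)N/\beta^2)^{1/3}\,t^{-1/3}G(t).$$
This gives the value of $\Phi(\infty,N)$, and it shows that the supremum is always attained at a point with $t\ge t_0$. At that point $a\asymp\Phi$. Using also the trial value $a=\min(m,N^{1/3})$, we get
$$\Phi(m,N)\asymp\min(m,N^{1/3}),\tag{4}$$
with constants depending only on $\beta$.

We identify a sequence $(f_n)$ with the series $\sum f_nz^n$, and a law with its generating function. Write $\|f\|_t=\sum_{n\le t}|f_n|$ and $\|f\|=\sum_n|f_n|$. If $H$ is a law carried by $[r,\infty)$, then $\|Hf\|_t\le\|f\|_{t-r}$. With $u_n=0$ for $n<0$, define for integers $x\ge0$
$$D_t(x)=\|(1-z^x)u\|_t,\qquad D(x)=\|(1-z^x)u\|,\qquad U=D(1)=1+\Delta.$$
Then $D_N(1)=1+\Delta_N$, $D(x)\le xU$, and $D_t=0$ for $t<0$. Throughout, $\xi$ and $\xi'$ are independent variables with law $b$.

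**3. Renewal theory.**

3.1. *An explicit upper bound.*

THEOREM 3.1. *Suppose that $b_1>0$ and $\mu<\infty$, and that $b_n\le\gamma\,\mathbf P(\xi\ge n)$ for all $n$, where $\gamma\in(0,1]$. Then*
$$b_1\Delta\le\min(\mu-1,\ 4\gamma\mu-2)\tag{5}$$
*and*
$$\mathbf E\,D(|\xi-\xi'|)\le2(\mu-1).\tag{6}$$

One may always take $\gamma=1$. In particular, $U\le\mu/b_1$.

PROOF. We may assume $b_1<1$. Let $h_j=b_j/\mathbf P(\xi\ge j)\le\gamma$, and fix $\alpha\in(0,1]$. Let $\omega_1,\omega_2,\dots$ be independent, each taking the values $\gamma$, $1$ and $0$ with probabilities $\alpha$, $(1-\alpha)\gamma$ and $(1-\alpha)(1-\gamma)$. Then
$$\mathbf E\omega_n=\gamma,\qquad\mathbf E\omega_n^2=\chi\gamma^2,\qquad\text{where }\chi=\alpha+(1-\alpha)/\gamma.$$

Given $\omega$, run two independent processes, both renewing at time $0$. A process whose last renewal before $n$ was at $n-j$ renews at $n$ with probability $\omega_nh_j/\gamma$. Let $I_n$ and $I_n'$ be the renewal indicators, and let $\mathcal F_n$ be generated by both processes and $\omega$ up to time $n$. Since $\mathbf E\omega_n=\gamma$, each process is a renewal process with increment law $b$ relative to $(\mathcal F_n)$. The common renewals also form a renewal process. Let $T$ be the first one after time $0$.

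We have $\mathbf E(I_n\mid\omega)=\omega_nq_n$, where $q_n$ depends only on $\omega_1,\dots,\omega_{n-1}$ and $\mathbf Eq_n=u_n/\gamma$. By Jensen's inequality,
$$\mathbf P(I_n=I_n'=1)=\mathbf E\omega_n^2\;\mathbf Eq_n^2\ge\chi u_n^2.$$
Since $u_n\to1/\mu$, the elementary renewal theorem gives $\mathbf ET\le\mu^2/\chi$. Let $Q$ be the number of renewals of the first process in $(0,T]$. The renewal–reward theorem gives $\mathbf EQ/\mathbf ET=1/\mu$, so $\mathbf EQ\le\mu/\chi$.

After time $T$ the two processes have the same conditional law. Hence, for any $\sigma$-field $\mathcal G\subset\mathcal F_T$,
$$\sum_{n\ge1}\mathbf E\,\big|\mathbf E(I_n-I_n'\mid\mathcal G)\big|\le\mathbf E\sum_{0<n<T}|I_n-I_n'|=2(\mathbf EQ-1)\le2(\mu/\chi-1).\tag{7}$$
For $\alpha=1$ the processes are independent and $\chi=1$. Taking $\mathcal G$ to be generated by the two first increments proves (6).

Now take $\mathcal G=\mathcal F_1$. On the event $\{I_1=1,I_1'=0\}$,
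$$\mathbf E(I_n-I_n'\mid\mathcal F_1)=u_{n-1}-\frac{u_n-b_1u_{n-1}}{1-b_1}=\frac{u_{n-1}-u_n}{1-b_1}.$$
This event has probability $b_1-\chi b_1^2$, which is at least $\alpha b_1(1-b_1)$ because $b_1\le\gamma$. The event $\{I_1=0,I_1'=1\}$ contributes equally to (7). Thus $\alpha b_1\Delta\le\mu/\chi-1$, and the choices $\alpha=1$ and $\alpha=1/2$ give (5). □

3.2. *A lower bound.*

THEOREM 3.2. *Let $(\iota,\psi)$ be a fixed pair of nonnegative integer random variables with finite variances, such that $\iota+\psi\ge1$ and $\mathbf E\iota>0$. Suppose that $\varphi=\psi-\iota\,\mathbf E\psi/\mathbf E\iota$ has variance $v>0$. If $\xi=k\iota+\psi$, then as $k\to\infty$, uniformly in $N\le\infty$,*
$$\Delta_N\ge\frac kv\,G\!\left(\frac{vN}{k^2\mu}\right)-o(k).$$

PROOF. Since $\Delta_N$ increases with $N$ and $G$ is continuous on $[0,\infty]$, it suffices to treat $N=\lfloor tk^2\mu/v\rfloor$ for fixed $t\in(0,\infty)$. Put $\varpi=\mu/\mathbf E\iota=k+O(1)$. Then $\xi=\varpi\iota+\varphi$ and $\mathbf E\varphi=0$. For continuous $g$ of period $1$, using independent copies of $(\iota,\psi)$,
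$$\sum_{n\le N}u_ng(n/\varpi)=\sum_{j\ge0}\mathbf E\Big[g\Big(\frac{\varphi_1+\dots+\varphi_j}\varpi\Big);\ \xi_1+\dots+\xi_j\le N\Big].$$

If $j=\lfloor rk^2/v\rfloor$ with $r>0$, the argument of $g$ converges in law to a centered normal variable $Z_r$ of variance $r$. Also $(\xi_1+\dots+\xi_j)/N\to r/t$ in probability. For a large constant $r_0$, the terms with $j>r_0k^2$ sum to $o(1)$. This follows from Chernoff's bound, since $\xi_1+\dots+\xi_j\le N$ allows at most $N/k=O(k^2)$ of the $\iota_i$ to be nonzero. Bounded convergence now gives
$$\sum_{n\le N}u_ng(n/\varpi)=\frac{k^2}v\int_0^t\mathbf Eg(Z_r)\,dr+o(k^2).\tag{8}$$

Let
$$f(y)=\frac4\pi\sum_{j\text{ odd},\ j<l}\Big(1-\frac jl\Big)\frac{\sin2\pi jy}j.$$
This is a Fejér mean of $\operatorname{sgn}\sin2\pi y$, so $|f|\le1$. Summation by parts, followed by (8) with $g=f'$ and $g=1$, gives
$$2+\Delta_N\ge\sum_{n\le N}u_n\Big[f\Big(\frac{n+1}\varpi\Big)-f\Big(\frac n\varpi\Big)\Big]=\frac kv\int_0^t\mathbf Ef'(Z_r)\,dr+o(k).$$
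Since $\mathbf E\cos2\pi jZ_r=e^{-2\pi^2j^2r}$, the integral tends to $G(t)$ as $l\to\infty$. □

3.3. *Short and long increments.* Suppose that $b=(1-\varepsilon)s+\varepsilon\Lambda$, where $s$ and $\Lambda$ are laws and $0<\varepsilon<1$. The total length of a run of $s$-increments has law
$$B=\frac\varepsilon{1-(1-\varepsilon)s}.$$
The renewal equation becomes $u=\varepsilon^{-1}B+B\Lambda u$. Therefore, for $J\ge1$,
$$u=\varepsilon^{-1}\sum_{j=1}^JB^j\Lambda^{j-1}+(B\Lambda)^Ju.\tag{9}$$

LEMMA 3.1. *If $s_1>0$ and $s$ has mean at most $M$, then for $j\ge1$,*
$$\|(1-z)B^j\|\le\frac{3M\varepsilon}{s_1\sqrt{(1-\varepsilon)j}}.$$

PROOF. First let $s(z)=z$, and put $q=1-\varepsilon$. Then $B^j$ is negative binomial, hence unimodal, so $\|(1-z)B^j\|$ is twice its largest coefficient. For $j=1$ this is $2\varepsilon$. For $j\ge2$ and $|\theta|\le\pi$, put $y=2\sqrt q\,\theta/(\pi\varepsilon)$. Then
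$$|B(e^{i\theta})|^j\le(1+y^2)^{-j/2}\le(1+jy^2/2)^{-1}.$$
By Fourier inversion, twice the largest coefficient is at most $\pi\varepsilon/\sqrt{2qj}\le3\varepsilon/\sqrt{qj}$.

For general $s$, substituting $s(z)$ for $z$ gives $\|(1-s)B^j\|\le3\varepsilon/\sqrt{qj}$. Finally, $\|(1-z)/(1-s)\|\le M/s_1$ by Theorem 3.1. □

LEMMA 3.2. *If $N\ge1$, $b_1>0$ and $\xi\le N+1$, then $b_1(\mu-1)\Delta_N^2\le108N$.*

PROOF. We may assume $b_1<1$. Take $s(z)=z$ and $\varepsilon=1-b_1$. Let $Q$ be the number of independent $\Lambda$-increments needed to exceed $N$. The mean of $\Lambda$ is at least $\mu-1$, so Wald's identity gives $\mathbf EQ\le(2N+1)/(\mu-1)$. By (9) and Lemma 3.1,
$$\Delta_N\le\frac3{\sqrt{b_1}}\sum_{j\ge1}\frac{\mathbf P(Q\ge j)}{\sqrt j}\le6\sqrt{\mathbf EQ/b_1}.\qquad\square$$

**4. Proof of Theorem 1.1.** We use the split chain $(X_n,Y_n)$ of [11], in the form given in [1], Section 4.2. The variable $Y_n$ equals $1$ with conditional probability $\tilde\beta\mathbb 1_C(X_n)$, and in that case $X_{n+1}$ has law $\nu$. The increment $\xi$ is the return time to the atom $\{Y=1\}$. Thus $b_1=\tilde\beta\nu(C)\ge\beta$ and
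$$b_n=\tilde\beta\,\mathbf P(X_n\in C,\ \xi\ge n)\le\tilde\beta\,\mathbf P(\xi\ge n).$$
The atom has stationary probability $\tilde\beta\pi(C)$, so Kac's formula gives $\tilde\beta\pi(C)\mu\le1$. Theorem 3.1 with $\gamma=\tilde\beta$ proves (1).

Let $P_0=P-\tilde\beta\mathbb 1_C\otimes\nu$. Decomposition at the last regeneration gives
$$\nu P^n=\sum_{j=0}^nu_j\,\nu P_0^{n-j}.$$
The measure $\nu P_0^i$ has mass $\mathbf P(\xi>i)$, and these masses sum to $\mu$. Hence the left side of (2) is at most $\mu U$. By (1), $U\le4/(\beta\pi(C))$, which proves (2).

For the converse, take $k\ge3$, $S=\{*,0,1,\dots,k-1\}$ and $C=\{*,0\}$. Let $P(i,i-1)=1$ for $i\ge1$, and set
$$\nu=\frac\beta{\tilde\beta}\delta_*+\Big(1-\frac\beta{\tilde\beta}\Big)\delta_{k-1},$$
$$P(0,\cdot)=\tilde\beta\nu+(1-\tilde\beta)\delta_{k-1},\qquad P(*,\cdot)=\tilde\beta\nu+(1-\tilde\beta)\delta_{k-2}.$$
Then $\xi=k\iota+\psi$, where $(\iota,\psi)=(0,1)$ with probability $\beta$. Otherwise $\psi=0$ and $\iota$ is geometric on $\{1,2,\dots\}$ with parameter $\tilde\beta$. We find
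$$\frac1{\pi(C)}=\tilde\beta\mu\sim(1-\beta)k,\qquad v=\frac{\beta\,[1+\beta(1-\tilde\beta)]}{1-\beta}\le\frac{5\beta}{4(1-\beta)},$$
where the inequality uses $\beta\le\tilde\beta$. Theorem 3.2 gives $\Delta\ge k/(2v)-o(k)$, and the claim follows. □

**5. Proof of Theorems 1.2 and 1.3.**

5.1. *The approximate period.* Fix $\beta\in(0,1)$, $c>0$ and $\eta\in(0,1/2)$. Consider a sequence of laws with finite means such that
$$b_1\ge\beta,\qquad\mu\to\infty,\qquad U\ge c\mu.\tag{10}$$
By Theorem 3.1, $U\le\mu/\beta$ as well. We suppress the index of the sequence, and all statements concern its sufficiently late terms. Constants may depend on $\beta$, $c$ and $\eta$.

Define
$$k=\min\{x\ge1:D(x)\le\eta xU\},\qquad\varepsilon=\mathbf P(\xi>k),\qquad a=k\varepsilon.$$
Let $s$ and $\Lambda$ be the laws of $\xi$ given $\xi\le k$ and given $\xi>k$, and define $B$ as in Section 3.3. The next three propositions are proved in the Appendix.

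PROPOSITION 5.1. *The integer $k$ is finite, $0<\varepsilon\le1-\beta$, $a\le\mu$ and $a\to\infty$. The mean of $s$ is at most a constant $M$, and*
$$\mathbf E\big[|\xi-\xi'|;\ |\xi-\xi'|<k\big]\le2/(c\eta).\tag{11}$$
*There is a constant $A$ such that, for all integers $x\ge0$ and all $t\le\infty$,*
$$\|(1-z)(1-z^x)u\|\le A\big(1+\sqrt{x\varepsilon U}\big),\tag{12}$$
$$|D_t(x)-xD_t(1)|\le Ax\big(1+\sqrt{x\varepsilon U}\big).\tag{13}$$

There is no uniform bound on the variance of $s$, so a central limit theorem for powers of $B$ is not available. It is enough to find a nearly normal convolution factor. Put
$$\sigma^2=\frac{1-\varepsilon}{\varepsilon^2}+\frac{v_0}4.$$
Here we may always take $v_0=0$. For Theorem 1.3 we also allow $v_0$ to be the variance of a fixed, finitely supported law $L$ on $\{0,1,\dots\}$ with $L_0>0$. In that case we require that each $\Lambda$ in the sequence satisfy $\Lambda\ge\frac12z^xL$ coefficientwise for some $x$.

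PROPOSITION 5.2. *Fix $\tau>0$ and let $J=\lfloor\tau k^2/\sigma^2\rfloor$. Then $J\to\infty$, and there are laws $F$ and $H$ with $H$ carried by $[Jk,\infty)$ and $\|(B\Lambda)^J-FH\|\to0$. If $Z$ has law $F$, then $\mathbf EZ/k\to\infty$, and $(Z-\mathbf EZ)/k$ is bounded in $L^2$ and converges in law to $N(0,\tau)$.*

PROPOSITION 5.3. *Uniformly in $N\le\infty$,*
$$1+\Delta_N\le\frac k{\varepsilon\sigma^2}\,G\!\left(\frac{\sigma^2N}{k^3}\right)+\eta U+o(\mu).\tag{14}$$

5.2. *Proof of Theorem* 1.2. For the lower bound, choose a maximizer $a\asymp\Phi$ as in Section 2, and let $k=\lfloor(a-1)/(1-\beta)\rfloor$. The law $\beta z+(1-\beta)z^k$ has mean at most $a\le m$. Theorem 3.2 applies to it with $v=\beta/(1-\beta)$ and gives $\Delta_N\ge(1-o(1))\Phi$.

For the upper bound, it suffices to consider a sequence of laws with $b_1\ge\beta$, $\mu\le m$ and $\Delta_N\ge\Phi$. If $N<\infty$, replace $\xi$ by $\min(\xi,N+1)$. This leaves $b_1$ and $\Delta_N$ unchanged and does not increase $\mu$.

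We claim that $\mu=O(\Phi)$. If $m\le N^{1/3}$, this follows from (4). Otherwise $\Phi\asymp N^{1/3}$, and it follows from Lemma 3.2. Since also $\mu\ge\beta U\ge\beta\Phi\to\infty$, condition (10) holds for some $c>0$.

Apply (14) with $v_0=0$, and write $p=1-\varepsilon\ge\beta$. We obtain
$$\Delta_N\le\frac ap\,G\!\left(\frac{p(1-p)N}{a^3}\right)+\frac{\eta\mu}\beta+o(\mu).$$
The number $a'=a\beta/p$ is at most $m$, and
$$\frac{a'}\beta=\frac ap,\qquad\frac{\beta(1-\beta)}{a'^3}\ge\frac{p(1-p)}{a^3}.$$
So the first term of the bound is at most $\Phi$. The constant in $\mu=O(\Phi)$ does not depend on $\eta$, and letting $\eta\to0$ completes the proof. □

5.3. *Proof of Theorem* 1.3. Condition (10) holds with $c=1/2$. For each $\eta$, (14) with $N=\infty$ gives
$$\frac{1-\eta}\beta\le\frac{a/\mu}{1-\varepsilon+\varepsilon^2v_0/4}+o(1).\tag{15}$$
Take $v_0=0$. Since $a\le\mu$ and $1-\varepsilon\ge\beta$, we get
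$$a/\mu\ge1-\eta-o(1),\qquad1-\varepsilon\le\beta/(1-\eta)+o(1).\tag{16}$$

Suppose that, along a subsequence, $\max_{x\ge2}b_x\le(1-\beta)(1-2\rho)$ for some $\rho\in(0,1/2)$. By (16), for all sufficiently small $\eta\le\rho/6$ we eventually have $\varepsilon\ge(1-\beta)/2$, and every atom of $\Lambda$ has mass at most $1-\rho$.

The law $\Lambda$ is carried by $(k,\infty)$ and has mean at most $k\mu/a$. By (16) and Markov's inequality, it gives mass at least $1-2\eta$ to $(k,2k]$. By (11), its restrictions to $(k,2k]$ are tight after suitable translations. Pass to a further subsequence along which these translates converge.

Restrict the limit to a finite set of mass at least $1-3\eta$, normalize it, and translate it so that its support begins at $0$. This gives a law $L$ with $\Lambda\ge\frac12z^xL$ eventually. Its atoms have mass at most $(1-\rho)/(1-3\eta)\le1-\rho/2$. Two independent samples from $L$ therefore differ with probability at least $\rho/2$, so its variance $v_0$ is at least $\rho/4$. With this $v_0$, (15) gives
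$$\frac{1-\eta}\beta\le\frac1{\beta+(1-\beta)^2\rho/64},$$
which is false for small $\eta$.

Hence there are $k_*\ge2$ with $b_{k_*}\to1-\beta$, and so $b_1\to\beta$. For small $\eta$, the second inequality in (16) forces $k_*>k$. Thus $(1-\beta)k_*\ge a\ge(1-\eta-o(1))\mu$. Since $b_{k_*}k_*\le\mu$, we conclude that $k_*\sim\mu/(1-\beta)$. □

**6. Relationship to existing results.**

6.1. *Estimates of $\zeta_C$.* For an atom, Meyn and Tweedie [10] bound $\zeta_C$ by a multiple of $\beta^{-3}((K-\lambda)/(1-\lambda))^2$. Equation (30) of [1] improves this to
$$1+\frac{2\log((K-\lambda)/(1-\lambda))}{\beta\log\lambda^{-1}}.$$
The best estimate known to us is that of Bednorz [2], in the proof of his Theorem 2.8. It depends on $\beta$ and $\mu$, and is asymptotic to $(2/\pi)\mu/\beta$ as $\mu\to\infty$. These are bounds on the supremum of $(1-z)u(z)$, and they do not bound $\Delta$.

For large $\mu$, Bednorz's bound on $\zeta_C$ is better than the first explicit bound in (1). Theorem 1.2, however, lowers his asymptotic constant from $2/\pi$ to $1/2$, and does so for the larger quantity $1+\Delta$. We do not claim that $1/2$ is optimal for $\zeta_C$. For a split chain his estimate is used with $\mu=1/(\tilde\beta\pi(C))$, so the second bound in (1) gains a factor of order $\tilde\beta$.

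6.2. *Variation and Toeplitz matrices.* The finiteness of $\Delta$ for aperiodic laws of finite mean was obtained in [4] from Wiener's lemma. Pitman [12] obtained summability results of this kind by coupling. Without a finite mean, Ibragimov showed that $(1-z)u(z)$ may be unbounded in the disc; see Gomilko and Tomilov [6]. Gripenberg [7] gives a related example in continuous time.

The number $1+\Delta_N$ is the $1$-norm of the inverse of the lower triangular Toeplitz matrix with entries $c_n=\mathbf P(\xi>n)$, $0\le n\le N$. Every sequence $1=c_0\ge\dots\ge c_N\ge0$ arises in this way. Without a positive lower bound on the entries, the estimate of Berenhaut, Morton and Fletcher [3] grows linearly in $N$. Log-convex entries are treated in [5]. Theorem 1.2 gives the exact asymptotic maximum under the single extra condition $c_1\le1-\beta$.

6.3. *Coupling.* The case $\alpha=1$ in Theorem 3.1 is the classical independent coupling, as in [12]. The values $\omega_n\in\{0,1\}$ play the part of the common coin in the small set coupling of [14]. Mixing the two keeps common renewals frequent while still producing offsets of one step.

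Proposition 5.3 uses a discrete form of reflection coupling [9]. The picture of the two-point example as a slow diffusion around a circle is described by Jerison [8], Section 1.6.

**7. Examples.**

7.1. *A case of equality.* If $b(z)=\beta z+(1-\beta)z^2$, then $(1-z)u(z)=1/(1+(1-\beta)z)$. So $\Delta=(\mu-1)/\beta$, and the first bound in (5) is attained for every $\beta$.

7.2. *Reversible chains.* Suppose that $C$ is an atom satisfying (A3), and that $P$ is reversible with respect to $\pi$, with $\pi(C)>0$. Then $u_n=\int x^n\varsigma(dx)$ for a probability measure $\varsigma$ on $[-1,1]$. Since $u(-r)\le1/(\beta(1+r))$ for $0<r<1$, Fatou's lemma gives
$$\Delta\le\int_{[-1,1)}\frac{1-x}{1-|x|}\,\varsigma(dx)\le2\int\frac{\varsigma(dx)}{1+x}\le\frac1\beta.$$
Thus for atoms the growth of $\Delta$ with $\mu$ requires nonreversibility.

7.3. *Continuous time.* Let $p_{ij}(t)$ be a standard Markov transition function on a countable space, with an invariant probability vector such that $\pi_i>0$. Apply (1) to the $h$-skeleton, with $C=\{i\}$ and $\beta=p_{ii}(h)$, and let $h\to0$. Since $p_{ii}$ is continuous, its total variation on $[0,\infty)$ is at most $1/\pi_i-1$.

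## APPENDIX

PROOF OF PROPOSITION 5.1. For any summable $f$, we have $\|x^{-1}(1+\dots+z^{x-1})f\|\to|\sum f_n|$ as $x\to\infty$. This is clear for finitely supported $f$ and follows in general by approximation. Hence $D(x)/x\to1/\mu<\eta U$, and $k$ is finite.

For $0\le x<k$ we have $D(x)\ge\eta xU$, so (6) implies (11). Restricting (11) to $\xi'=1$ shows that $s$ has mean at most $M=1+2/(\beta^2c\eta)$. Since $\mu\to\infty$, it follows that $\varepsilon>0$. Clearly $\varepsilon\le1-\beta$ and $a\le\mu$.

Since $s_1\ge\beta$, Lemma 3.1 gives $\|(1-z)B^j\|\le A_0\varepsilon/\sqrt j$ with $A_0=3M\beta^{-3/2}$. By (9),
$$\begin{aligned}\|(1-z)(1-z^x)u\|&\le\frac2\varepsilon\sum_{j=1}^J\|(1-z)B^j\|+\|(1-z^x)B^J\|\,U\\&\le4A_0\sqrt J+\frac{A_0x\varepsilon U}{\sqrt J}.\end{aligned}$$
The choice $J=\lfloor x\varepsilon U\rfloor+1$ proves (12) with $A=5A_0$. Then (13) follows from
$$x(1-z)-(1-z^x)=\sum_{i=0}^{x-1}(1-z)(1-z^i).$$
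Finally, (13) with $x=k$ and $t=\infty$ gives $(1-\eta)U\le A(1+\sqrt{aU})$. As $U\to\infty$, this forces $a\to\infty$. □

PROOF OF PROPOSITION 5.2. We have $k^2/\sigma^2\ge a^2/(1+v_0/4)$, so $J\to\infty$. The law $B$ is compound Poisson:
$$B=\exp\sum_{x\ge1}\ell_x(z^x-1),\qquad\ell=\sum_{j\ge1}\frac{(1-\varepsilon)^j}j\,s^j.$$
Put $w=\sqrt a/\varepsilon=k/\sqrt a$. A variable with law $s^j$ is at least $j$, and it exceeds $w$ with probability at most $jM/w$. Therefore
$$\sum_{x\le w}x^2\ell_x\ge\sum_{j\ge1}(1-\varepsilon)^j\,j\Big(1-\frac{jM}w\Big)\ge\frac{1-\varepsilon}{\varepsilon^2}\Big(1-\frac{2M}{\sqrt a}\Big).$$
Choose $0\le\ell'\le\ell$, carried by $[1,w]$, with $\sum x^2\ell'_x$ equal to the right side. Then $B=B_1B_2$, where $B_1$ and $B_2$ are the compound Poisson laws with jump measures $\ell'$ and $\ell-\ell'$.

If $v_0=0$, take $F=B_1^J$ and $H=B_2^J\Lambda^J$. Otherwise write $\Lambda=\frac12z^xL+\frac12\Lambda'$, where $x>k$ and $\Lambda'$ is a law carried by $(k,\infty)$. In the binomial expansion of $\Lambda^J$, the terms with fewer than $\lfloor J/4\rfloor$ factors $L$ have total mass $o(1)$. So $\|\Lambda^J-L^{\lfloor J/4\rfloor}H_0\|\to0$ for some law $H_0$ carried by $[Jk,\infty)$. Take $F=B_1^JL^{\lfloor J/4\rfloor}$ and $H=B_2^JH_0$.

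In both cases $Z$ has variance $(1+o(1))J\sigma^2=(\tau+o(1))k^2$. It is made up of independent nonnegative jumps whose sizes are uniformly $o(k)$. Expanding its characteristic function to second order gives the normal limit. The variance of $Z$ is at most $\mathbf EZ$ times the largest possible jump, so $\mathbf EZ/k\to\infty$. □

PROOF OF PROPOSITION 5.3. Fix $\tau>0$, and take $J$, $F$, $H$ and $Z$ from Proposition 5.2. Until further notice, error terms are uniform in $t$ and in $0<x<k$. By (9) and the bound $D(x)\le kU$,
$$D_t(x)\le2J/\varepsilon+\|(1-z^x)Fu\|_{t-Jk}+o(k\mu).\tag{17}$$

Let $n=\lfloor4\tau k^2\rfloor$. Let $Z'$ have law $F'=z^d((1+z)/2)^n$, where the integer $d$ is chosen so that $|\mathbf EZ'-\mathbf EZ|\le1$. Then $\mathbf P(Z'<0)\to0$. The variables $(Z-\mathbf EZ)/k$ and $(Z'-\mathbf EZ)/k$ are bounded in $L^2$ and have the same limit law. They can therefore be coupled so that $\mathbf E|Z-Z'|=o(k)$. By (12) and Jensen's inequality,
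$$\|(1-z^x)(F-F')u\|\le Ak\big(1+\sqrt{\varepsilon U\,\mathbf E|Z-Z'|}\big)=o(k\mu).$$
So we may replace $F$ by $F'$ in (17).

Reflection is expressed by the identity
$$(1-z^x)\frac{1+z}2=\tfrac12(1-z^{x+1})+\tfrac12z(1-z^{x-1}).$$
We use it when $0<x<k$. When $x\in\{0,k\}$ we write the left side instead as $\frac12(1-z^x)+\frac12z(1-z^x)$. After $n$ applications,
$$(1-z^x)F'=\mathbf E_x\big[z^{Z'}(1-z^{\Xi_n})\big].$$
Here $\Xi$ is simple symmetric random walk started at $x$ and absorbed at $0$ and $k$, and $Z'$ is built from the same $n$ coin tosses. The event $\{Z'<0\}$ contributes at most $kU\,\mathbf P(Z'<0)$ to the norm in (17). Hence
$$D_t(x)\le2J/\varepsilon+\mathbf E_xD_{t-Jk}(\Xi_n)+o(k\mu).\tag{18}$$

Let $\hat T$ be the absorption time of $\Xi$. Iterate (18) a fixed number $R$ of times, stopping at absorption or when the time index becomes negative. We have $D_t(0)=0$ and $D_t(k)\le\eta kU$, and the walk is absorbed at $k$ with probability $x/k$. Thus
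$$D_N(x)\le\frac{2J}\varepsilon\sum_{\substack{0\le i<R\\iJk\le N}}\mathbf P_x(\hat T>in)+\eta xU+kU\,\mathbf P_x(\hat T>Rn)+o(k\mu).\tag{19}$$

Now fix $y\in(0,1)$ and take $x=\lceil yk\rceil$. Since $k\ge a\to\infty$, the variable $\hat T/k^2$ converges in law to the exit time $\Theta$ from $(0,1)$ of standard Brownian motion started at $y$. Its distribution is given by
$$\mathbf P(\Theta>r)=\frac4\pi\sum_{j\text{ odd}}\frac{\sin\pi jy}j\,e^{-\pi^2j^2r/2}.$$
Put $t=\sigma^2N/k^3$. Integrating and using $\sin\pi jy\le\pi jy$, we get
$$\int_0^{4t}\mathbf P(\Theta>r)\,dr\le2yG(t).$$

Since $Jk\sim\tau k^3/\sigma^2$, the indices in (19) eventually satisfy $(i-1)\tau\le t$. Comparing the sum with the integral shows that it is at most
$$2+\frac{yG(t)}{2\tau}+o(1),$$
uniformly in $N$.

Divide (19) by $x$ and apply (13). Using $J\le\tau k^2/\sigma^2$, $k/(\varepsilon\sigma^2)\le\mu/\beta$, $a\le\mu$ and $U\le\mu/\beta$, we obtain
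$$D_N(1)\le\frac k{\varepsilon\sigma^2}G(t)+\eta U+\mu\left[\frac{4\tau+\mathbf P(\Theta>4\tau R)}{\beta y}+A\sqrt{\frac y\beta}\,\right]+o(\mu).$$
The bracket can be made arbitrarily small by choosing first $y$, then $\tau$ and then $R$. This proves (14). □
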